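\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}ar}
\DeclareMathOperator{\Cov}{\mathbb{C}ov}
\newcommand{\A}{\mathbb{A}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Pairwise Pseudolikelihood for Prevalent Data in EHRs - a Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biobank participants who were diagnosed before recruitment report their age at onset retrospectively. Keret and Gorfine bring these prevalent cases into a Cox analysis by maximizing a pairwise pseudolikelihood, into which partial-likelihood and Breslow estimators are plugged. We give a short proof that their estimator is consistent and asymptotically normal. It rests on two elementary lemmas. The first linearizes any smooth average over pairs, nuisance estimates included, by counting coincidences among six indices, and it covers complete and subsampled pairs alike. The second exchanges two outcomes to show that the limiting criterion falls off quadratically, which gives identifiability and makes the assumption on the Hessian unnecessary. The original proof presupposes that the plugged-in estimators are consistent. We keep this premise, and show by example that it cannot be omitted.
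\end{abstract}

{\bf keywords:} Breslow estimator; Illness-death model; Incomplete U-statistics; Left truncation; Pairwise pseudolikelihood.

\section{Introduction}
Biobanks and electronic health records (EHRs) enroll people at different ages, and only if they are still alive. Some participants are already ill on enrollment. The usual partial-likelihood (PL) analysis of age at onset discards these prevalent cases, although they can make up a large share of the observed events.

\citet{kg}, henceforth KG, recover them through a pairwise pseudolikelihood for the illness-death model. Their main result is that the estimator of the Cox coefficients for disease onset is consistent and asymptotically normal. The difficulty is that the criterion is an average over pairs involving three estimated coefficient vectors and four estimated cumulative hazards, all computed from the same sample. This paper gives a short proof of the result. All references to KG are to their preprint, which we have not compared with the journal version \citep{kgj}.

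\subsection{Related Work}
Conditioning on unordered outcomes goes back to \citet{kalb}, and the pairwise form is due to \citet{lq}. \citet{hq} and \citet{wu} applied it to left-truncated data.

The only proof we know for the present estimator is that of KG. For consistency they combine a bound on the Breslow estimator, a uniform law of large numbers for U-statistics, an identifiability lemma and an argmax theorem. For normality they compute third derivatives, take the H\'ajek projection of the score, and linearize in each nuisance parameter separately. For the hazards this involves rearranging multiple integrals with respect to counting processes and martingales. Subsampling is then treated through a lemma of \citet{janson}.

The ideas behind our proof are classical. Inserting a linearized first-stage estimator into an average, and projecting the resulting V-statistic, is the method of \citet[Section 8]{nm}; see \citet{ahp} for pairwise criteria with a nonparametric first stage. The projection is that of \citet{hoef}, and balanced incomplete designs go back to \citet{blom}. Our identifiability bound is a quantitative form of the information inequality that KG invoke. The expansions of the PL and Breslow estimators come from \citet{ag}; see also \citet{ln}. That risk-set adjustment misses onsets before the earliest recruitment age is discussed by \citet{gorfine} and \citet{zg}.

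\subsection{Our Contribution}
We replace the steps above with two lemmas. Lemma~\ref{lem:lin} handles the U-statistic, all seven nuisance parameters and the subsampling in one second-moment bound, and it serves for the criterion, the score and the Hessian. Lemma~\ref{lem:id} is a single inequality, from which a well-separated maximum, an unbiased score and a definite Hessian all follow. Apart from elementary probability, we use only the classical theory of the ordinary Cox model, as KG do. We obtain their Theorems 1 and 2 and Corollary 1 together, and their assumption A.7 becomes a conclusion.

One qualification is needed. KG's proof starts from the consistency of the PL and Breslow estimators, which they regard as a consequence of their listed assumptions. It is not one: Section 3 gives a model that satisfies the list and in which their estimator is inconsistent. No proof can therefore work from that list alone. We state their premise explicitly, as P.1 and P.2 in Appendix A.2.

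\section{Methodology}
We use the model of KG. Let $T_1$, $T_2$, $R$ and $C$ be the ages at onset, death, recruitment and censoring, with $T_1=\infty$ after a disease-free death, and let $Z\in\mathbb{R}^p$ be the covariates. A subject is sampled only if $T_2>R$, and $R<C\le\tau$, where $\tau<\infty$ is the maximal follow-up age.

Onset ($k=12$), disease-free death ($k=13$) and censoring on $(R,\tau)$ ($k=C$) have hazards $h_{0k}(t)e^{\beta_k^TZ}$. Death after onset ($k=23$) has hazard $h_{023}(t)e^{\beta_{23}^T\tilde z(Z,T_1)}$ for a known function $\tilde z$, such as $\tilde z(z,t)=(z^T,t)^T$. Put $H_{0k}(t)=\int_0^th_{0k}(s)ds$. A superscript $o$ marks true values.

Let $V=\min(T_1,T_2,C)$, $\Delta_1=I(V=T_1)$ and $\Delta_2=I(V=T_2)$, and call $O=(V,\Delta_1,\Delta_2)$ the outcome. Reaching $\tau$ is non-random censoring, so the event indicator of the censoring model is $\Delta_C=(1-\Delta_1-\Delta_2)I(V<\tau)$. If there is no random censoring, $k=C$ is dropped throughout. With $W=\min(T_2,C)$ and $\Delta_3=\Delta_1I(W=T_2)$, the data are i.i.d.\ copies $X_1,\ldots,X_n$ of $X=(O,R,Z,W,\Delta_3)$.

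Under the independence assumption A.5, the outcome of a sampled subject with $(R,Z)=(r,z)$ has density proportional to
\begin{equation}\label{eq:dens}
I(\delta_1=1\text{ or }v>r)\,e^{\lambda(o,r,z)}\,,\qquad o=(v,\delta_1,\delta_2)\,,
\end{equation}
where
\begin{align*}
\lambda(o,r,z)={}&(\delta_1\beta_{12}+\delta_2\beta_{13}+\delta_C\beta_C)^Tz-H_{012}(v)e^{\beta_{12}^Tz}-H_{013}(v)e^{\beta_{13}^Tz}\\
&-I(v<r)\{H_{023}(r)-H_{023}(v)\}e^{\beta_{23}^T\tilde z(z,v)}\\
&-I(v>r)\{H_{0C}(v)-H_{0C}(r)\}e^{\beta_C^Tz}\,.
\end{align*}
The dominating measure $\nu$ is $dH_{0k}(v)$ on outcomes of type $k\in\{12,13,C\}$, plus a unit mass on the outcome $(\tau,0,0)$. It does not depend on $(r,z)$.

\subsection{Cox Model - The Pairwise Pseudolikelihood}
Exchanging the outcomes of subjects $i$ and $j$ multiplies their joint density by $J_{ij}e^{D_{ij}}$, where
\begin{align*}
J_{ij}&=I(\Delta_{1j}=1\text{ or }V_j>R_i)\,I(\Delta_{1i}=1\text{ or }V_i>R_j)\,,\\
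D_{ij}&=\lambda(O_j,R_i,Z_i)+\lambda(O_i,R_j,Z_j)-\lambda(O_i,R_i,Z_i)-\lambda(O_j,R_j,Z_j)\,.
\end{align*}
This factor is $\zeta_{ij}\eta_{ij}$ in KG's notation. From now on write $\beta$ for $\beta_{12}$. All other parameters enter $D_{ij}$ through a vector $\alpha_{ij}$ of fixed dimension, which consists of $\beta_{13},\beta_{23},\beta_C$ and ten increments of the cumulative hazards (Appendix A.1). Given the unordered outcomes, the log-likelihood of the pair is $\ell_{ij}(\beta,\alpha_{ij})$, where
\[
\ell_{ij}(\beta,\alpha)=-J_{ij}L\{D_{ij}(\beta,\alpha)\}\,,\qquad L(s)=\ln(1+e^s)\,.
\]

\subsection{Cox Model - Estimation of $\beta_{12}$}
In the first stage, each of the four Cox models is fitted with risk sets adjusted for delayed entry. This gives PL estimators $\widetilde\beta_k$ and Breslow estimators $\widehat H_{0k}$, and hence $\widehat\alpha_{ij}$. For $1\le K_n\le n-1$, let
\[
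\A f_{ij}=\frac1{nK_n}\sum_{i=1}^n\sum_{j=i+1}^{i+K_n}f_{ij}\qquad(\text{indices modulo }n)\,.
\]
The estimator $\widehat\beta$ of KG is a maximizer, over the parameter set $\mathcal B$, of
\[
l_n(\beta)=\A\,\ell_{ij}(\beta,\widehat\alpha_{ij})\,.
\]
The summand is symmetric in $i$ and $j$, so $K_n=n-1$ gives the criterion based on all pairs.

\subsection{Cox Model - Asymptotic Results}
Let $l^o(\beta)=\E\ell_{ij}(\beta,\alpha^o_{ij})$ for $i\ne j$, and let $Q=\nabla^2l^o(\beta^o)$. The assumptions and proofs are in Appendix A.2.

\begin{theorem}\label{thm:1}
Assume A.1--A.6 and P.1--P.2. For every sequence $K_n$, $\|\widehat\beta-\beta^o\|=o_p(1)$.
\end{theorem}

\begin{theorem}\label{thm:2}
Assume A.1--A.6 and P.1--P.2. Then $Q$ is negative definite, and there is a bounded function $\xi$ with $\E\xi(X)=0$ such that, whenever $K_n\to\infty$,
\[
\sqrt n(\widehat\beta-\beta^o)=-Q^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi(X_i)+o_p(1)\xrightarrow{D}N\left(0,Q^{-1}\mathcal VQ^{-1}\right),
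\]
where $\mathcal V=\Var\xi(X)$.
\end{theorem}

The choice $K_n=n-1$ gives Theorems 1 and 2 of KG, and a general $K_n\to\infty$ gives their Corollary 1. The function $\xi$ is displayed in Eq.~\eqref{eq:xi}.

\section{A Counterexample}
KG observe that the Breslow estimator misses the hazard accumulated before the earliest recruitment age, and that this constant cancels in differences. The cancellation requires both ages in the difference to lie beyond that age, and a prevalent onset need not. The following example shows that the theorems can then fail, so that P.2 cannot be omitted.

Let $R\equiv1$ and $\tau=2$, and let $Z$ take the values $0$ and $1$, each with positive probability. All four baseline hazards equal $1$. All coefficients are zero, except that $Z$ has coefficient $b>0$ in the transition $2\to3$. Both risk sets open at age $1$. Assumptions A.1--A.6 and P.1 hold, and $Q$ is definite by Lemma~\ref{lem:id}, which does not use P.2.

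Here $J_{ij}=1$, and every $\widehat H_{0k}(t)$ converges to $(t-1)_+$. Let $\alpha^*_{ij}$ be the limit of $\widehat\alpha_{ij}$. By Eq.~\eqref{eq:unif}, which does not use P.2 either, $l_n$ converges uniformly to $l^*(\beta)=\E\ell_{ij}(\beta,\alpha^*_{ij})$. The increments of $H_{023}$ in $\alpha_{ij}^*$ vanish, so $D_{ij}(0,\alpha^*_{ij})=0$. With $G=\Delta_1-(V-1)_+$, Eq.~\eqref{eq:D} and $L'(0)=1/2$ give
\[
\nabla l^*(0)=\tfrac12\E\{(Z_i-Z_j)(G_i-G_j)\}=\Cov(Z,G)=\Cov\{Z,I(V<1)\}\,.
\]
The last equality holds because $G-I(V<1)$ is the martingale residual for incident onset, which has mean zero given $Z$. Among sampled subjects with $Z=z$, the odds of $V<1$ are
\[
e^{2}\int_0^1\exp\{-2v-(1-v)e^{bz}\}\,dv\,,
\]
which strictly decrease in $z$. Hence $\nabla l^*(0)<0$, so $\beta^o=0$ does not maximize $l^*$, and $\widehat\beta$ is inconsistent.

\section{Discussion}
Premise P.2 is used only to identify the limit of $l_n$ with $l^o$, and asymptotic normality itself does not depend on it. Suppose that P.2 is dropped, and that $\widehat\beta$ converges in probability to an interior point $\beta^*$ of $\mathcal B$ at which the limiting criterion $l^*$ has a nonsingular Hessian. By Eq.~\eqref{eq:unif}, $\beta^*$ maximizes $l^*$, so $\nabla l^*(\beta^*)=0$. The proof of Theorem~\ref{thm:2} then applies with $(\beta^*,l^*)$ in place of $(\beta^o,l^o)$.

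Like KG, we require the at-risk probabilities to be bounded away from zero where the hazards are estimated. Risk sets that fill up gradually at ages where the hazard is already positive would need a finer first-stage analysis, which we have not attempted.

\begin{appendices}
\section{}
\subsection{Explicit form for $\alpha_{ij}$ and $D_{ij}$}
The ten increments in $\alpha_{ij}$ are $H_{0k}(V_i)-H_{0k}(V_j)$ for $k\in\{12,13\}$ and, for $a,b\in\{i,j\}$,
\[
I(V_a<R_b)\{H_{023}(R_b)-H_{023}(V_a)\}\,,\qquad I(V_a>R_b)\{H_{0C}(V_a)-H_{0C}(R_b)\}\,.
\]
Up to terms free of $\beta$, the quantity $D_{ij}$ equals
\begin{equation}\label{eq:D}
(\Delta_{1j}-\Delta_{1i})\,\beta^T(Z_i-Z_j)+\{H_{012}(V_i)-H_{012}(V_j)\}\big(e^{\beta^TZ_i}-e^{\beta^TZ_j}\big)\,.
\end{equation}
Each term of $D_{ij}(\beta,\alpha)$ is either linear in $(\beta,\alpha)$, or a coordinate of $\alpha$ times the exponential of a linear form. With bounded covariates, all coefficients are bounded. Therefore:
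\begin{enumerate}[label=(S)]
\item $\ell_{ij}(\beta,\alpha)$ and each of its partial derivatives, of any order, is bounded on bounded sets of $(\beta,\alpha)$, uniformly in the data.
\end{enumerate}

\subsection{Proofs}
For $k\in\{12,13,23,C\}$, let $N_k(t)$ indicate that an event of type $k$ has been observed after recruitment and by age $t$. The at-risk processes are $Y_k(t)=I(R\le t\le V)$ for $k\neq23$, and $Y_{23}(t)=\Delta_1I(V<t,\,R\le t\le W)$. In formulas for $k=23$, read $\tilde z(Z,V)$ for $Z$. Put
\[
S_k^{(d)}(b,t)=\frac1n\sum_{i=1}^nY_{ki}(t)e^{b^TZ_i}Z_i^{\otimes d}\,,\qquad s_k^{(d)}=\E S_k^{(d)}\,,\qquad d=0,1,2\,.
\]
Fix an age $\tau_k<\tau$ before which $N_k$ almost surely does not jump. The estimator does not depend on this choice.

\medskip\noindent\underline{Assumptions}

\smallskip\noindent The first six are those of KG.
\begin{enumerate}[label=A.\arabic*,itemsep=0pt]
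\item $H^o_{0k}(\tau)<\infty$, and $\beta_k^o$ is interior to a compact convex set $\mathcal B_k$. We write $\mathcal B=\mathcal B_{12}$.
\item $S_k^{(d)}\to s_k^{(d)}$ in probability, uniformly on $\mathcal B_k\times[\tau_k,\tau]$.
\item On that set the $s_k^{(d)}$ are bounded, and continuous in $b$ uniformly in $t$. The function $s_k^{(0)}$ is bounded away from zero, and has $b$-derivatives $s_k^{(1)}$ and $s_k^{(2)}$.
\item $Z$ and $\sup_{t\le\tau}\|\tilde z(Z,t)\|$ are bounded.
\item Given $Z$, censoring is independent of $(T_1,T_2)$, and $R$ is independent of $T_1$ and quasi-independent of $T_2$ and $C$.
\item $\Pr\{Y_k(\tau_k)=Y_k(\tau)=1\}>0$.
\end{enumerate}
As in KG, A.5 is understood to give the density \eqref{eq:dens} and to make
\[
M_k(t)=N_k(t)-\int_{\tau_k}^tY_k(s)e^{\beta_k^{oT}Z}dH^o_{0k}(s)\,,\qquad \tau_k\le t\le\tau\,,
\]
a zero-mean martingale. Their A.7 asks for a definite limiting Hessian (``positive'' there is a slip for ``negative''), and we do not need it.

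Define $e_k(t)=s_k^{(1)}(\beta_k^o,t)/s_k^{(0)}(\beta_k^o,t)$ and the PL information $\Sigma_k=\E\int_{\tau_k}^\tau(Z-e_k)^{\otimes2}dN_k$. The Breslow estimator targets $H^*_{0k}(t)=H^o_{0k}(t\vee\tau_k)-H^o_{0k}(\tau_k)$. Let $\alpha^*_{ij}=\alpha^*(X_i,X_j)$ be $\alpha^o_{ij}$ with $H_{0k}^*$ in place of $H^o_{0k}$. KG's premise that the first stage is consistent has two parts.
\begin{enumerate}[label=P.\arabic*,itemsep=0pt]
\item Each $\Sigma_k$ is nonsingular.
\item $\alpha^*_{ij}=\alpha^o_{ij}$ almost surely.
\end{enumerate}
Without P.1 the PL estimator is not well defined: if $\Sigma_ka=0$, then at every event time all subjects at risk share the same $a^TZ$, and the PL is flat in the direction $a$. By Eq.~\eqref{eq:alpha} below, P.2 says exactly that the Breslow increments appearing in the criterion are consistent.

For instance, P.2 holds if $\tau_{12}=\tau_{13}=\tau_C$ is the earliest recruitment age, onset cannot precede that age, and $h_{023}^o$ vanishes before $\tau_{23}$. Prevalent cases are allowed, and so are disease-free deaths at any age. KG take every $\tau_k$ to be the earliest age of entry into the risk set. We allow that choice and later ones. The extra freedom matters for $k=23$: onset ages have no atoms, so with their choice A.6 holds only if onset can precede all recruitment, and then P.2 fails.

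\medskip\noindent\underline{The first stage}

\smallskip\noindent We use the following facts about the ordinary Cox model \citep[Theorems 3.2 and 3.4 and their proofs]{ag}. Under A.1--A.6 and P.1, both $\widetilde\beta_k-\beta^o_k$ and $\sup_{t\le\tau}|\widehat H_{0k}(t)-H^*_{0k}(t)|$ are $O_p(n^{-1/2})$. Moreover, uniformly in $t\in[\tau_k,\tau]$,
\begin{align*}
\widetilde\beta_k-\beta_k^o&=\frac1n\sum_{m=1}^n\Sigma_k^{-1}\int_{\tau_k}^\tau(Z_m-e_k)\,dM_{km}+o_p(n^{-1/2})\,,\\
\widehat H_{0k}(t)-H^*_{0k}(t)&=\frac1n\sum_{m=1}^n\int_{\tau_k}^t\frac{dM_{km}}{s_k^{(0)}(\beta^o_k,\cdot)}-(\widetilde\beta_k-\beta^o_k)^T\int_{\tau_k}^te_k\,dH^o_{0k}+o_p(n^{-1/2})\,.
\end{align*}
(Andersen and Gill have $S_k^{(d)}$ rather than $s_k^{(d)}$ in the martingale integrands. The difference, times $\sqrt n$, is a local martingale whose predictable variation is $o_p(1)$ by A.1--A.3, so it is uniformly $o_p(1)$ by Lenglart's inequality.) Before $\tau_k$, both $\widehat H_{0k}$ and $H^*_{0k}$ vanish.

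The martingale integrals have mean zero. They are bounded, because their integrands and the total variation of $M_k$ are bounded. Substitute the first expansion into the second, and recall that $\alpha_{ij}$ consists of coefficients and increments. Uniformly in $(i,j)$, we get
\begin{equation}\label{eq:alpha}
\widehat\alpha_{ij}-\alpha^*_{ij}=\frac1n\sum_{m=1}^n\varphi(X_i,X_j,X_m)+o_p(n^{-1/2})=O_p(n^{-1/2})\,,
\end{equation}
where $\alpha^*$ and $\varphi$ are bounded and $\E\varphi(x_1,x_2,X)=0$ for all $x_1,x_2$. Nothing else about the first-stage estimators is used.

\medskip\noindent\underline{Consistency}

\smallskip\noindent The first lemma linearizes averages over pairs. Neither lemma uses P.2.

\begin{lemma}\label{lem:lin}
Assume Eq.~\eqref{eq:alpha}. Let the real function $f(x_1,x_2,\alpha)$ and its first two $\alpha$-derivatives be bounded on bounded sets of $\alpha$, uniformly in $(x_1,x_2)$, and put $\mu=\E f(X_i,X_j,\alpha^*_{ij})$, $i\neq j$. There is a bounded zero-mean function $\xi_f$, not depending on $n$ or $K_n$, such that
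\[
\A f(X_i,X_j,\widehat\alpha_{ij})=\mu+\frac1n\sum_{i=1}^n\xi_f(X_i)+o_p(n^{-1/2})+O_p\{(nK_n)^{-1/2}\}\,.
\]
In particular, the left side tends to $\mu$ in probability.
\end{lemma}
\begin{proof}
With $f$ and its $\alpha$-derivative $\dot f$ evaluated at $(x_1,x_2,\alpha^*(x_1,x_2))$, define the bounded function
\[
g(x_1,x_2,x_3)=f+\dot f\,\varphi(x_1,x_2,x_3)\,.
\]
Then $\E g(X_1,X_2,X_3)=\mu$. By Taylor's formula and Eq.~\eqref{eq:alpha}, the left side in the lemma is, up to $o_p(n^{-1/2})$, the average of $g(X_i,X_j,X_m)$ over the $n^2K_n$ triples in which $(i,j)$ is a pair used by $\A$ and $m$ is arbitrary.

For $s=1,2,3$ let $g_s(x)=\E\{g(X_1,X_2,X_3)\mid X_s=x\}-\mu$, and write
\[
g(x_1,x_2,x_3)=\mu+g_1(x_1)+g_2(x_2)+g_3(x_3)+\rho(x_1,x_2,x_3)\,.
\]
Then $\rho$ is bounded, and $\rho(X_1,X_2,X_3)$ has mean zero given any one of its arguments. Every index occurs equally often in each position of the triples. So the average of $g$ is exactly $\mu+n^{-1}\sum_i\xi_f(X_i)+\bar\rho$, where $\xi_f=g_1+g_2+g_3$ and $\bar\rho$ is the average of $\rho$.

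Now $\E\bar\rho^{\,2}$ is the average of $\E\{\rho(X_i,X_j,X_m)\rho(X_{i'},X_{j'},X_{m'})\}$ over $n^4K_n^2$ pairs of triples. Suppose that the six indices take at least five values. Then one triple has distinct entries and shares at most one of them with the other, and conditioning on the other triple shows that the term is zero. For the remaining terms there are $nK_n$ choices of $(i,j)$. Since $i\ne j$, the other four indices lie in a set made of $i$, $j$ and two further indices, which leaves at most $4^4n^2$ choices. Hence
\[
\E\bar\rho^{\,2}\le\frac{nK_n\cdot4^4n^2}{n^4K_n^2}\sup\rho^2=\frac{256\sup\rho^2}{nK_n}\,.\qedhere
\]
\end{proof}

The second lemma describes the criterion at the true nuisance values.

\begin{lemma}\label{lem:id}
Under A.1--A.6 and P.1, there is $c>0$ such that $l^o(\beta^o)-l^o(\beta)\ge c\|\beta-\beta^o\|^2$ for all $\beta\in\mathcal B$.
\end{lemma}
\begin{proof}
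Fix $i\ne j$, and write $J=J_{ij}$, $D=D_{ij}(\beta^o,\alpha^o_{ij})$, $u=D_{ij}(\beta,\alpha^o_{ij})-D$ and $\mathcal F=\sigma(R_i,Z_i,R_j,Z_j)$. Let $q$ be the density of $(O_i,O_j)$ given $\mathcal F$ with respect to $\nu\otimes\nu$, and let $q'$ be $q$ with the outcomes exchanged. Since $Je^D=q'/q$ where $q>0$,
\[
JL'(D)\,q=\frac{qq'}{q+q'}\qquad(\text{with }0/0=0)\,.
\]
The exchange leaves this function unchanged and reverses the sign of $u$. Hence $\E\{JL'(D)u\}=0$. Both $D$ and $u$ are bounded uniformly over $\mathcal B$, and $L''$ is positive and continuous. So for some $c_0>0$,
\[
l^o(\beta^o)-l^o(\beta)=\E\big[J\{L(D+u)-L(D)-L'(D)u\}\big]\ge c_0\E(Ju^2)\,.
\]

By Eq.~\eqref{eq:D}, $u=a^Tw$, where
\[
w=\big(\Delta_{1j}-\Delta_{1i},\;H^o_{012}(V_i)-H^o_{012}(V_j)\big)^T
\]
and $a$ is $\mathcal F$-measurable with first coordinate $a_1=(\beta-\beta^o)^T(Z_i-Z_j)$. We claim that $\Gamma=\E(Jww^T\mid\mathcal F)$ is almost surely positive definite. P.1 implies $H^o_{012}(\tau)>0$. So by Eq.~\eqref{eq:dens}, each of the following events has positive probability given $\mathcal F$, and $J=1$ on both.
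\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Both onsets are observed. Then $w_1=0$. Also $w_2\ne0$ almost surely, because $V_i$ and $V_j$ are conditionally independent with densities relative to $dH_{012}^o$, so that $H_{012}^o(V_i)$ has no atoms.
\item The onset of $i$ is observed and $O_j=(\tau,0,0)$. Then $w_1=-1$.
\end{enumerate}
A null vector of $\Gamma$ has second coordinate zero by (i), and then first coordinate zero by (ii). This proves the claim.

Let $\gamma>0$ be the smallest eigenvalue of $\Gamma$, which is bounded and does not depend on $\beta$. Then
\[
\E(Ju^2)=\E(a^T\Gamma a)\ge\E(\gamma a_1^2)=(\beta-\beta^o)^T\E\{\gamma(Z_i-Z_j)^{\otimes2}\}(\beta-\beta^o)\,.
\]
The last matrix is positive definite. Otherwise a nontrivial linear combination of the coordinates of $Z$ would be almost surely constant, and $\Sigma_{12}$ would be singular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
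By (S) and Lemma~\ref{lem:lin}, $l_n(\beta)\to l^*(\beta)=\E\ell_{ij}(\beta,\alpha_{ij}^*)$ in probability for each $\beta$. By (S) and Eq.~\eqref{eq:alpha}, with probability tending to one, $l_n$ and $l^*$ are Lipschitz on $\mathcal B$ with a fixed constant. Covering $\mathcal B$ by finitely many small balls gives
\begin{equation}\label{eq:unif}
\sup_{\mathcal B}|l_n-l^*|=o_p(1)\,.
\end{equation}
By P.2, $l^*=l^o$. Since $l_n(\widehat\beta)\ge l_n(\beta^o)$, Lemma~\ref{lem:id} yields
\[
c\|\widehat\beta-\beta^o\|^2\le l^o(\beta^o)-l^o(\widehat\beta)\le2\sup_{\mathcal B}|l_n-l^o|=o_p(1)\,.\qedhere
\]
\end{proof}

\noindent\underline{Normality}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
By (S), $l^o$ may be differentiated under the expectation. As $\beta^o$ is interior, Lemma~\ref{lem:id} shows that $\nabla l^o(\beta^o)=0$ and that $Q$ is negative definite. Apply Lemma~\ref{lem:lin} to each first and second $\beta$-derivative of $\ell_{ij}$ at $\beta^o$. Since $l^*=l^o$ and $K_n\to\infty$,
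\[
\nabla l_n(\beta^o)=\frac1n\sum_{i=1}^n\xi(X_i)+o_p(n^{-1/2})\,,\qquad\nabla^2l_n(\beta^o)=Q+o_p(1)\,,
\]
with $\xi$ bounded and of mean zero. With probability tending to one, $\nabla^2l_n$ is Lipschitz on $\mathcal B$ with a fixed constant, by (S), and $\widehat\beta$ is interior, by Theorem~\ref{thm:1}. Integrating $\nabla^2l_n$ along the segment from $\beta^o$ to $\widehat\beta$ then gives
\[
0=\nabla l_n(\widehat\beta)=\nabla l_n(\beta^o)+\{Q+o_p(1)\}(\widehat\beta-\beta^o)\,.
\]
Solving for $\widehat\beta-\beta^o$ and applying the central limit theorem completes the proof.
\end{proof}

Finally, we identify the limit with that of KG. Let $\psi(X_i,X_j)$ be the $\beta$-gradient of $\ell_{ij}$ at $(\beta^o,\alpha^o_{ij})$, and let $\dot\psi(X_i,X_j)$ be the $\alpha$-derivative of that gradient. Since $\psi$ is symmetric with mean zero, the proof of Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:xi}
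\xi(x)=2\E\psi(x,X_1)+\E\{\dot\psi(X_1,X_2)\varphi(X_1,X_2,x)\}\,.
\end{equation}
Let $l_n^o(\beta)=\A\ell_{ij}(\beta,\alpha^o_{ij})$. Lemma~\ref{lem:lin} with $\widehat\alpha_{ij}=\alpha^o_{ij}$ and $\varphi=0$ gives $\nabla^2l^o_n(\beta^o)\to Q$ in probability, so $Q$ is KG's matrix $\mathbf Q_{\beta_{12}}$. They define $\mathcal V$ through the i.i.d.\ representation of
\[
\nabla l_n^o(\beta^o)+\nabla l_n(\widehat\beta)-\nabla l_n^o(\widehat\beta)=-\{Q+o_p(1)\}(\widehat\beta-\beta^o)=\frac1n\sum_{i=1}^n\xi(X_i)+o_p(n^{-1/2})\,,
\]
so their $\mathcal V$ is $\Var\xi(X)$.
\end{appendices}

\begin{thebibliography}{99}
\bibitem[Andersen and Gill(1982)]{ag} Andersen, P. K. and R. D. Gill (1982). Cox's regression model for counting processes: a large sample study. \emph{Annals of Statistics} 10, 1100--1120.
\bibitem[Aradillas-L\'opez et al.(2007)]{ahp} Aradillas-L\'opez, A., B. E. Honor\'e, and J. L. Powell (2007). Pairwise difference estimation with nonparametric control variables. \emph{International Economic Review} 48, 1119--1158.
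\bibitem[Blom(1976)]{blom} Blom, G. (1976). Some properties of incomplete U-statistics. \emph{Biometrika} 63, 573--580.
\bibitem[Gorfine et al.(2021)]{gorfine} Gorfine, M., N. Keret, A. Ben Arie, D. Zucker, and L. Hsu (2021). Marginalized frailty-based illness-death model: application to the UK-Biobank survival data. \emph{Journal of the American Statistical Association} 116, 1155--1167.
\bibitem[Hoeffding(1948)]{hoef} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\bibitem[Huang and Qin(2013)]{hq} Huang, C.-Y. and J. Qin (2013). Semiparametric estimation for the additive hazards model with left-truncated and right-censored data. \emph{Biometrika} 100, 877--888.
\bibitem[Janson(1984)]{janson} Janson, S. (1984). The asymptotic distributions of incomplete U-statistics. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 66, 495--505.
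\bibitem[Kalbfleisch(1978)]{kalb} Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. \emph{Journal of the American Statistical Association} 73, 167--170.
\bibitem[Keret and Gorfine(2023)]{kg} Keret, N. and M. Gorfine (2023). Unlocking retrospective prevalent information in EHRs - a pairwise pseudolikelihood approach. arXiv:2309.01128.
\bibitem[Keret and Gorfine(2025)]{kgj} Keret, N. and M. Gorfine (2025). Unlocking retrospective prevalent information in EHRs - a revisit to the pairwise pseudolikelihood. \emph{Journal of the American Statistical Association} 120, 658--670.
\bibitem[Liang and Qin(2000)]{lq} Liang, K.-Y. and J. Qin (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{Journal of the Royal Statistical Society, Series B} 62, 773--786.
\bibitem[Lopuha\"a and Nane(2013)]{ln} Lopuha\"a, H. P. and G. F. Nane (2013). An asymptotic linear representation for the Breslow estimator. \emph{Communications in Statistics - Theory and Methods} 42, 1314--1324.
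\bibitem[Newey and McFadden(1994)]{nm} Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Volume 4, 2111--2245. Elsevier.
\bibitem[Wu et al.(2018)]{wu} Wu, F., S. Kim, J. Qin, R. Saran, and Y. Li (2018). A pairwise likelihood augmented Cox estimator for left-truncated data. \emph{Biometrics} 74, 100--108.
\bibitem[Zucker and Gorfine(2026)]{zg} Zucker, D. M. and M. Gorfine (2026). Efficient cumulative incidence estimation in biobank studies using all prevalent and incident events. arXiv:2606.19041.
\end{thebibliography}

\end{document}
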